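# The spectrum of the maximum likelihood estimate in matrix normal models via staircase representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint distribution of the eigenvalues of the Maximum Likelihood Estimate (MLE) in the matrix normal model and in the model of proportional covariance matrices, both real and complex. For every sample size at which the MLE is almost surely unique, we bound the joint density above and below by one explicit expression. The bounds differ only in constants that depend on the dimensions and the sample size. They determine the order of magnitude of the polynomial tails of all statistics whose logarithm is homogeneous and piecewise linear in the log-eigenvalues. We apply this to the maximized likelihood, to the moments of the MLE of proportional covariance matrices, and to the condition number of Tyler's estimator. The main algebraic tool is the existence of stable quiver representations supported on a staircase.

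## 1. Introduction

Once an estimator is known to exist, one wants to know its distribution. For an unstructured Gaussian covariance matrix, the joint density of the eigenvalues of the MLE is given by the Wishart formula [Jam]. For matrix-valued data, a popular alternative is the matrix normal model, in which the covariance is a Kronecker product. Its MLE is in general defined only implicitly.

Améndola, Kohn, Reichenbach and Seigal [AKRS] related the existence of this MLE to stability in invariant theory. Following work of Drton, Kuriki and Hoff [DKH], Derksen and Makam [DM] used quiver representations to find the exact sample sizes at which it exists and is unique almost surely. They did the same for the model of proportional covariance matrices. Closed formulas for the MLE are known in special cases [DKH, DGM], and its asymptotics are studied in [MH]. High-probability error bounds are available when the sample size exceeds the threshold by a large enough factor [FORW, HC]; see [FM] for Tyler's estimator.

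The theorems of [DM] say that the data almost surely avoid the representations that are not stable. The data can still come close to them, and then the MLE degenerates. We ask: *which spectra can the MLE have, and how likely is each of them?*

**Summary of our main results.** We answer this question, up to constants, for both models and at every sample size with an almost surely unique MLE. The logarithms of the eigenvalues are essentially confined to an explicit polyhedral cone. On this cone their density is comparable to a Wishart-type product, with an extra factor when the two dimensions are not coprime. To our knowledge, no two-sided estimate of this density was available in this generality.

For background we refer to [AKRS, DM]. Our starting point, the factorization of Lebesgue measure in a transformation model, is classical [BBJJ]. Stable tree modules for Kronecker quivers were constructed by Weist [Wei], also with the help of reflection functors, and Section 3 builds on that idea. Castling transforms were used for likelihood problems in [DMW].

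### 1.1. The models

Let $K=\mathbb R$ or $\mathbb C$, and let $\kappa=\dim_{\mathbb R}K$. The data form a tuple $Y=(Y_1,\dots,Y_m)\in V=\mathrm{Mat}_{p,q}(K)^m$. We view a covariance as an operator on $\mathrm{Mat}_{p,q}$.

The *matrix normal model* $\mathcal M(p,q)$ consists of the operators $A\mapsto P_1AP_2^{-1}$ with $P_1,P_2$ positive definite. In the *model of proportional covariance matrices* $\mathcal N(p,q)$, the matrix $P_2$ is diagonal. Put $\omega=1$ for $\mathcal M$ and $\omega=0$ for $\mathcal N$, and let
$$d=\gcd(p,q),\quad (p',q')=(p,q)/d,\quad \rho=p/q,\quad \gamma=mp'q'-p'^2-\omega q'^2 .$$

Our standing assumption is the following.

**(U)** For $\mathcal M(p,q)$: either $p^2+q^2-mpq<0$, or $d=1$ and $p^2+q^2-mpq\le1$. For $\mathcal N(p,q)$: $mq>p$.

By [DM, Theorems 1.2 and 1.5], these are exactly the cases with an almost surely unique MLE, once we identify $\mathcal N(p,1)$ with $\mathcal M(p,1)$. If $d\ge2$, then (U) gives $\gamma>0$.

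By equivariance we may take the true covariance to be the identity. So $Y$ has density proportional to $e^{-\kappa|Y|^2/2}$, where $|\cdot|$ is the Frobenius norm. Let $\widehat\Sigma$ be the MLE of the covariance, and let $\widehat\Psi=\widehat\Sigma^{-1}$. Write the eigenvalues of the factors $P_1,P_2$ of $\widehat\Sigma$ as $e^{2x_i}$ and $e^{2y_j}$, where
$$x_1\ge\dots\ge x_p,\qquad y_1\ge\dots\ge y_q=0 .$$
The last condition removes the common scaling of the factors. The eigenvalues of $\widehat\Sigma$ are $e^{2(x_i-y_j)}$, and $H=(x,y)$ ranges over a chamber $\mathcal W\subseteq\mathbb R^{p+q-1}$.

### 1.2. Main results

Define the *staircase*
$$\mathcal S_{p,q}=\Big\{(i,j): 1\le i\le p,\ 1\le j\le q,\ \tfrac{j-1}{q}<\tfrac ip\Big\},$$
and put
$$L(H)=\max_{(i,j)\in\mathcal S_{p,q}}(x_i-y_j),\qquad \mathcal C=\{H\in\mathcal W: L(H)\le0\}.$$
With $t_+=\max(t,0)$, define for $1\le l<d$ and $1\le r<s\le d$
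$$u_l=(x_{lp'}-y_{lq'+1})_+,\qquad M_{rs}=\max_{r\le l<s}u_l,\qquad M=\sum_{r<s}M_{rs}.$$
Thus $M=0$ when $p$ and $q$ are coprime. Finally, let
$$\Delta(H)=\prod_{i<i'}\sinh(x_i-x_{i'})\prod_{j<j'}\sinh(y_j-y_{j'})^{\omega},$$
$$F(H)=\Delta(H)^\kappa\exp\Big(-\kappa m\sum_{i,j}(y_j-x_i)_+-\kappa\gamma M\Big).$$

**Theorem 1.1.** *Assume* (U). *Then $H$ has a continuous density $f$ on $\mathcal W$. There is a constant $C=C(p,q,m)$ such that, on all of $\mathcal W$,*
$$C^{-1}F(H)\exp\big(-Ce^{2L(H)}\big)\le f(H)\le C\,F(H)\exp\big(-C^{-1}e^{2L(H)}\big).$$
*In particular, $f\asymp F$ on $\mathcal C$.*

Here $\asymp$ means that the ratio lies between two positive constants. We do not claim uniformity in $p,q,m$. For $q=1$ the theorem agrees with the Wishart formula. The same expression holds at every sample size allowed by (U), including the sporadic ones with $p^2+q^2-mpq=1$.

The exponential decay rate of $F$ is $\kappa I$, where
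$$I(H)=m\sum_{i,j}(y_j-x_i)_+-\sum_{i<i'}(x_i-x_{i'})-\omega\sum_{j<j'}(y_j-y_{j'})+\gamma M .$$

**Theorem 1.2.** *Assume* (U). *Then $I>0$ on $\mathcal C\setminus\{0\}$. Let $\varphi:\mathcal W\to\mathbb R$ be continuous, linear on each cone of a finite polyhedral subdivision, and positive somewhere on $\mathcal C$. Put*
$$\alpha=\min\{\kappa I(H)/\varphi(H):H\in\mathcal C,\ \varphi(H)>0\},\qquad k=\dim\{H\in\mathcal C:\kappa I(H)=\alpha\varphi(H)\}.$$
*Then $\mathbb P(\varphi(H)>T)\asymp T^{k-1}e^{-\alpha T}$ as $T\to\infty$. In particular, for $s>0$, we have $\mathbb E\,e^{s\varphi(H)}<\infty$ if and only if $s<\alpha$.*

We work out three applications. The first concerns the maximized likelihood, which is a constant times a power of $\det\widehat\Psi$.

**Corollary 1.3.** *Consider $\mathcal M(p,q)$ with $p\ge q\ge2$ and $m\ge3$, and assume* (U). *As $t\to\infty$,*
$$\mathbb P(\det\widehat\Psi>t)\asymp t^{-\kappa(mq-p+1)/(2q)}\cdot\begin{cases}1&\text{if }p>q,\\ \log t&\text{if }p=q.\end{cases}$$

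For the second, define
$$\eta(1)=\infty,\qquad \eta(2)=2,\qquad \eta(4)=\tfrac{16}3,\qquad \eta(d)=2d-\tfrac52\ \text{ for all other }d.$$

**Corollary 1.4.** *Consider $\mathcal N(p,q)$ with $p,q\ge2$ and $mq>p$. Put $c_b=(mb-\lceil\rho b\rceil+1)(p-\lceil\rho b\rceil+1)$. For $s>0$:*

1. *$\mathbb E\|\widehat\Psi\|^s<\infty$ if and only if $2s/\kappa<\min\big(\{\gamma\eta(d)\}\cup\{c_b:1\le b\le q\}\big)$;*
2. *$\mathbb E\|\widehat\Sigma\|^s<\infty$ if and only if $2s/\kappa<\min\big(\{\gamma\eta(d)\}\cup\{c_b:q/p<b<q\}\big)$.*

For example, if $p=q\ge5$ and $m\ge2$, the condition in (2) is $s<\kappa(m-1)(4p-5)/4$. Here $2s/\kappa$ has a threshold that need not be an integer, which is an effect of the term $\gamma M$.

For $m=1$, the factor $P_1$ of the MLE in $\mathcal N(p,q)$ is Tyler's estimator [Tyl] of the columns of $Y$.

**Corollary 1.5.** *Let $q>p\ge2$. Let $P$ be Tyler's estimator computed from $q$ independent vectors in $K^p$ with a nondegenerate centered elliptical distribution that has no atom at $0$. For $s>0$, the condition number of $P$ has a finite $s$-th moment if and only if*
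$$\frac{2s}\kappa<\Big\lfloor\frac{(p-1)(q-p)}p\Big\rfloor+1 .$$

### 1.3. Organization

In Section 2 we recall the invariant theory and write $f$ as an integral over balanced tuples. In Section 3 we construct stable staircase representations, and in Section 4 we balance small perturbations of their direct sums. Section 5 proves the two theorems. Sections 6 and 7 treat the applications.

## 2. Invariant theory

Let $G=\mathrm{GL}_p\times\mathrm{GL}_q$ for $\mathcal M$, and $G=\mathrm{GL}_p\times\mathrm T_q$ for $\mathcal N$, where $\mathrm T_q$ is the diagonal torus. The group acts on $V$ by $g\cdot Y=(g_1Y_kg_2^{-1})_k$, with Jacobian
$$\chi(g)=|\det g_1|^{\kappa mq}\,|\det g_2|^{-\kappa mp}.$$
Its Lie algebra acts by $\xi\cdot Y=\xi_1Y-Y\xi_2$. Let $\mathfrak p$ be the space of Hermitian pairs in the Lie algebra.

### 2.1. Balanced and stable tuples

An element $g$ gives the covariance with factors $P_i=g_ig_i^\dagger$. Up to a constant, its log-likelihood is $-\frac\kappa2|g^{-1}\cdot Y|^2-\log\chi(g)$. Call $Z\in V$ *balanced* if
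$$\mu_\zeta(Z):=\langle\zeta\cdot Z,Z\rangle-m(q\operatorname{tr}\zeta_1-p\operatorname{tr}\zeta_2)=0\qquad\text{for all }\zeta\in\mathfrak p .$$
For $\mathcal M$ this says that $\sum Z_kZ_k^\dagger=mqI$ and $\sum Z_k^\dagger Z_k=mpI$. For $\mathcal N$ only the diagonal of the second equation is imposed. The log-likelihood is concave along each curve $e^{t\zeta}$, so $Z$ is balanced if and only if the identity is an MLE given $Z$.

Let $\mathcal Z$ be the set of balanced tuples. It is compact, since $|Z|^2=mpq$ on it. Write $Z^+_{a,b}$ for the part of $Z$ in rows $i\le a$ and columns $j>b$, and $Z^-_{a,b}$ for the part in rows $i>a$ and columns $j\le b$. Comparing the squared norms of the first $a$ rows and the first $b$ columns gives
$$|Z^+_{a,b}|^2-|Z^-_{a,b}|^2=m(aq-bp)\qquad(Z\in\mathcal Z).\tag{1}$$

For a subspace $U\subseteq\mathbb C^q$, put $r_Z(U)=\dim\sum_kZ_kU$. Call $Z$ *stable* if $r_Z(\mathbb C^q)=p$ and $r_Z(U)>\rho\dim U$ for all $0\ne U\subsetneq\mathbb C^q$. For $\mathcal N$, only coordinate subspaces $U$ are considered. This is King's stability for the $m$-Kronecker quiver, respectively the star quiver.

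We use the following facts from [King], [AKRS] and [DM, Sections 2, 4 and 7].

* Stability is a Zariski-open condition. For $\mathcal M$ it is preserved by transposition.
* A stable tuple over $K$ has an MLE in the model over $K$, so its $G$-orbit meets $\mathcal Z$.
* If $Z$ is stable and $\xi\cdot Z=0$, then $\xi=(tI,tI)$. There is no nonzero morphism between non-isomorphic stable representations of the same dimension vector.
* A balanced tuple satisfies $r_Z(U)\ge\rho\dim U$ for the relevant $U$. So it is stable when $p$ and $q$ are coprime.

### 2.2. An integral formula

Let $B\subseteq G$ be the group of pairs of lower triangular matrices with positive diagonals and $(g_2)_{qq}=1$. Let $dg$ be a left Haar measure on $B$. By the Cholesky decomposition, $B$ acts simply transitively on the model. We regard $e^H=(\operatorname{diag}e^{x_i},\operatorname{diag}e^{y_j})$ as an element of $B$.

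**Proposition 2.1.** *Assume* (U). *There is a finite measure $\nu$ on $\mathcal Z$ such that*
$$\operatorname{vol}(\Omega\cdot E)=\nu(E)\int_\Omega\chi(g)\,dg\tag{2}$$
*for all Borel sets $\Omega\subseteq B$ and $E\subseteq\mathcal Z$. Moreover, for a constant $c>0$,*
$$f(H)=c\,\Delta(H)^\kappa\,\chi(e^H)\int_{\mathcal Z}e^{-\kappa|e^H\cdot Z|^2/2}\,d\nu(Z).\tag{3}$$

*Proof.* The tuples with a unique MLE form a $G$-invariant semialgebraic set $V^u$ of full measure. Each $Y\in V^u$ is uniquely $g(Y)\cdot Z$ with $g(Y)\in B$ and $Z\in\mathcal Z\cap V^u$. For fixed $E$, the measure
$$\Omega\longmapsto\int_{(\Omega\cdot E)\cap V^u}\chi(g(Y))^{-1}\,dY$$
on $B$ is left invariant and finite on compact sets. Hence it is $\nu(E)\,dg$ for a number $\nu(E)$, and $\nu$ is countably additive. This proves (2).

It follows that $g(Y)$ has a continuous density, proportional to $\chi(g)\int e^{-\kappa|g\cdot Z|^2/2}d\nu(Z)$. The measure $dg$ corresponds to the $G$-invariant measure on the model. The law of the MLE is invariant under the unitary elements of $G$ and under permutations of the columns, so this density depends only on $H$. In polar coordinates the invariant measure has radial part proportional to $\Delta(H)^\kappa dH$ [Jam]. This gives (3). ∎

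## 3. Staircase representations

In this section we work over $\mathbb C$. Call $Z$ a *staircase tuple* if all $Z_k$ vanish outside $\mathcal S_{p,q}$. Equivalently, for each $v$, the last $v$ columns are supported in the last $\lceil\rho v\rceil$ rows. For $(p,q)=(5,3)$ the pattern is
$$\begin{pmatrix}*&0&0\\ *&*&0\\ *&*&0\\ *&*&*\\ *&*&*\end{pmatrix}.$$
A *corner tuple* is one that vanishes outside position $(p,1)$.

**Definition 3.1.** A pair $(Z,Z')$ of stable staircase tuples is *linked* if, for some corner tuple $X$, the linear map
$$(\xi_1,\xi_2,t)\longmapsto\xi_1Z'-Z\xi_2+tX$$
is injective. Here $t$ is a scalar, $\xi_1$ is any $p\times p$ matrix, and $\xi_2$ is any $q\times q$ matrix for $\mathcal M$, while $\xi_2=0$ for $\mathcal N$.

For $\mathcal M$, this says that $\operatorname{Hom}(Z',Z)=0$ and that $X$ defines a non-split extension.

**Theorem 3.2.** *Let $p,q$ be coprime, and put $Q=p^2+q^2-mpq$.*

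1. *For $\mathcal M$, a stable staircase tuple exists if $Q\le1$, and a linked pair exists if $Q<0$.*
2. *For $\mathcal N$, both exist if $mq>p$.*

*Proof of* (1). We use induction on $p+q$. Transposing, and reversing the orders of the rows and of the columns, preserves staircases, corners and stability. It turns a linked pair $(Z,Z')$ into a linked pair $(Z'^{\top},Z^\top)$. So assume $p\ge q$. If $q=1$, then $p\le m$, and any tuple of rank $p$ is a stable staircase tuple. The following two cases cover everything else.

*Case 1: $Q<0$ and $p\le(m-1)q$.* Here $m\ge3$. Join row $i$ to column $j$ if the intervals $(\frac{i-1}p,\frac ip)$ and $(\frac{j-1}q,\frac jq)$ overlap, and let $\lambda_{ij}$ be the length of the overlap. This bipartite graph has $p+q-1$ edges, all in $\mathcal S_{p,q}$. Rows have degree at most $2$, and columns have degree at most $\lceil\rho\rceil+1\le m$.

The edges $(\lceil\rho j\rceil,j)$ form a matching that covers every column and contains the only edge in row $p$. Give them color $2$. The remaining graph has maximum degree at most $m-1$, so by König's theorem it has a proper edge coloring with the other $m-1$ colors. Column $1$ has degree $\lceil\rho\rceil\le m-1$, so we may assume that color $1$ does not occur in it.

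Let $Z'_k$ have the entry $\sqrt{mpq\lambda_{ij}}$ on each edge of color $k$, and zeros elsewhere. Each color class is a matching, so $Z'$ is balanced and therefore stable.

The rank $n_k$ of $Z'_k$ is the number of edges of color $k$. We have $n_2=q$ and $\sum n_k=p+q-1<mq$, so the $n_k$ are not all equal. Hence $n_1\ne n_3$, or $n_2\ne n_k$ for some $k\ge3$. Let $Z$ be obtained from $Z'$ by swapping such a pair of colors. Then $Z$ is stable and not isomorphic to $Z'$, and row $p$ of $Z_1$ is zero.

Since column $1$ of $Z'_1$ is also zero, the $(p,1)$ entry of $\xi_1Z_1'-Z_1\xi_2$ always vanishes. So $(Z,Z')$ is linked by the corner tuple with a single $1$ in its first matrix.

*Case 2: $q\ge2$ and $p>(m-1)q$.* Put $p^*=mq-p<q$. Since $Q=q^2-pp^*\le1$, we have $p^*\ge1$. The pair $(p^*,q)$ is coprime and has the same value of $Q$, so the induction hypothesis applies to it.

View a tuple $Z$ of full rank as a $p\times mq$ matrix with columns indexed by $\mathbb C^m\otimes\mathbb C^q$. Its *castling transform* $Z^*$ is a $p^*\times mq$ matrix of full rank with $ZZ^{*\top}=0$. Up to row operations, this is an involution.

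Let $U^\perp$ be the annihilator of $U$. The row space of $Z$ meets $\mathbb C^m\otimes U^\perp$ in a space of dimension $m\dim U^\perp-r_{Z^*}(U^\perp)$. Therefore
$$r_Z(U)-\rho\dim U=r_{Z^*}(U^\perp)-(m-\rho)\dim U^\perp .$$
So castling preserves stability.

Let $U_v$ be spanned by the last $v$ basis vectors. Row operations can bring $Z$ to staircase form exactly when $r_Z(U_v)-\rho v<1$ for all $v$. By the identity above, castling followed by reversal of the columns preserves this property. This proves the first assertion.

For the second, consider the following condition on a pair of stable staircase tuples:

$(\dagger)$ For some $m\times m$ matrix $A$ of rank one, the map $(\xi,t)\mapsto Z\,(I_m\otimes\xi+tA\otimes e_qe_1^\top)\,Z'^{*\top}$ is injective.

By stability, the vectors $Z(w'\otimes e_q)$ with $w'\in\mathbb C^m$ fill the span of the last $\lceil\rho\rceil$ basis vectors. So every corner tuple $e_p(w\otimes e_1)^\top$ has the form $Z(w'w^\top\otimes e_qe_1^\top)$. Also, a matrix has the form $\xi_1Z'$, with $\xi_1$ unique, if and only if right multiplication by $Z'^{*\top}$ kills it. Hence a linked pair satisfies $(\dagger)$.

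Conversely, suppose $(\dagger)$ holds with $A=w'w^\top$. Operations among the last $\lceil\rho\rceil$ rows of $Z$ preserve the staircase and can move $Z(w'\otimes e_q)\neq0$ to $e_p$. After these operations the pair is linked.

Transposing the map in $(\dagger)$ and reversing the columns shows that $(\dagger)$ holds for $(Z,Z')$ if and only if it holds for $(Z'^*,Z^*)$. This completes the induction.

*Proof of* (2). Let $Z$ be a generic staircase tuple, and let $J$ be a set of columns. The supports of the corresponding $m|J|$ vectors are nested, and at most $u/\rho$ columns are supported in the last $u$ rows. By the Frobenius–König theorem, the rank of these vectors is at least
$$\min_{0\le u\le p}\big(u+m(|J|-u/\rho)_+\big)\ge\rho|J|,$$
because $m>\rho$. By coprimality, $Z$ is stable.

If the row space of $Z$ contained $\mathbb C^m\otimes e_1$, the other $q-1$ columns would span at most $p-m<\rho(q-1)$ dimensions, which is impossible. So some corner tuple is not of the form $\xi_1Z$. As $Z$ has full row rank, the pair $(Z,Z)$ is linked. ∎

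## 4. Balancing near a direct sum

We return to general $p,q$ satisfying (U). Divide the rows into $d$ consecutive blocks of size $p'$, and the columns into $d$ consecutive blocks of size $q'$. Superscripts $rs$ denote blocks. Given $p'\times q'$ tuples $Z_{(1)},\dots,Z_{(d)}$, define
$$\partial_{rs}(\xi_1,\xi_2)=\xi_1Z_{(s)}-Z_{(r)}\xi_2\qquad(r\ne s),$$
with $\xi_2=0$ for $\mathcal N$. If $Z^\circ$ is the block diagonal tuple with blocks $Z_{(r)}$, then $(\xi\cdot Z^\circ)^{rs}=\partial_{rs}(\xi^{rs})$.

**Lemma 4.1.** *There are real tuples $Z^\circ,X\in V$ with the following properties.*

1. *$Z^\circ$ is block diagonal, its blocks are stable staircase tuples, and every $\partial_{rs}$ is injective.*
2. *$X^{rs}=0$ unless $|r-s|=1$, and in that case $X^{rs}\notin\operatorname{im}\partial_{rs}$.*
3. *Each $X^{l,l+1}$ is a corner tuple.*

*Proof.* Apply Theorem 3.2 to $(p',q')$. Being stable and being linked are Zariski-open conditions on staircase tuples. So generic real staircase tuples $Z_{(1)},\dots,Z_{(d)}$ are stable, and all pairs with $r\ne s$ are linked. This gives (1) and the blocks $X^{l,l+1}$. The cokernel of $\partial_{l+1,l}$ has dimension $\gamma>0$, which gives the blocks $X^{l+1,l}$. ∎

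Let $0<\delta\le1$ and $\varepsilon_1,\dots,\varepsilon_{d-1}\in(0,\delta]$. Put $\varepsilon_{rr}=1$, and $\varepsilon_{rs}=\varepsilon_{sr}=\min_{r\le l<s}\varepsilon_l$ for $r<s$. Let $S$ be the operator that multiplies the $(r,s)$ block of a matrix, or of a tuple or pair of matrices, by $\varepsilon_{rs}$.

For $t\notin\{r,s\}$ we have $\varepsilon_{rt}\varepsilon_{ts}\le\delta\varepsilon_{rs}$. Write $A_{\rm d}$ and $A_{\rm o}$ for the block diagonal and off-diagonal parts of $A$. Then
$$S^{-1}\big(S(A)S(A')\big)=A_{\rm d}A'_{\rm d}+A_{\rm d}A'_{\rm o}+A_{\rm o}A'_{\rm d}+O(\delta|A||A'|).\tag{4}$$
All implied constants in this section are independent of $\delta$ and of the $\varepsilon_l$. This uniformity matters, because the $\varepsilon_l$ may have very different sizes.

**Proposition 4.2.** *Fix $Z^\circ,X$ as in Lemma 4.1. There are $\delta>0$ and $C$ with the following property. For all $\varepsilon_l\in(0,\delta]$ and all $R\in V$ with $|R|\le\delta$, there is $g\in G$ such that $g\cdot S(Z^\circ+X+R)$ is balanced and*
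$$|S^{-1}(g)|\le C,\qquad |S^{-1}(g^{-1})|\le C.$$

*Proof.* By (4), bounds of this kind are preserved under products. We first make three normalizations, after which $R$ is still $O(\delta)$.

* A fixed block diagonal element of $G$ makes $Z^\circ$ balanced.
* Let $\zeta$ be a fixed element of the Lie algebra with blocks only in positions $|r-s|=1$. By (4), acting by $\exp(S\zeta)$ replaces $X$ by $X+\zeta\cdot Z^\circ$, up to $O(\delta)$. So we may assume that $X^{rs}\perp\operatorname{im}\partial_{rs}$, with $X^{rs}\ne0$ for $|r-s|=1$.
* Acting by scalars on the blocks fixes $Z^\circ$. In this way we arrange that $|X^{l,l+1}|=|X^{l+1,l}|$ for all $l$.

Write $\mathfrak p=\mathfrak c\oplus\mathfrak p_0\oplus\mathfrak p_1$. Here $\mathfrak c$ consists of the elements $t$ that are a scalar $t_r$ on both the $r$-th row block and the $r$-th column block. The space $\mathfrak p_0$ is a complement of $\mathfrak c$ among the block diagonal elements, and $\mathfrak p_1$ is the off-diagonal part.

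Let $\xi=t+\xi^0+\xi^1$ accordingly, with $t_d=0$ and $|\xi|\le1$. Write $\approx$ for equality up to $O(|\xi|^2+\delta)$. Define
$$Z=\exp(S\xi)\cdot S(Z^\circ+X+R),\qquad \widetilde Z=S^{-1}Z .$$
By (4),
$$\widetilde Z_{\rm d}\approx Z^\circ+\xi^0\cdot Z^\circ,\qquad \widetilde Z_{\rm o}\approx X+\xi^1\cdot Z^\circ+(t+\xi^0)\cdot X .$$
We now write the equations $\mu(Z)=0$ in three groups. Below, $\ell(\xi^0)$ stands for various linear functions of $\xi^0$ that do not depend on the $\varepsilon_l$.

For $\zeta$ in a fixed basis of $\mathfrak p_0$, since $Z^\circ$ is balanced,
$$\mu_\zeta(Z)\approx2\operatorname{Re}\langle\zeta\cdot Z^\circ,\xi^0\cdot Z^\circ\rangle .$$

For $\zeta$ in a fixed basis of $\mathfrak p_1$, apply (4) to $\sum Z_kZ_k^\dagger$ and $\sum Z_k^\dagger Z_k$. Since $X$ and $t\cdot X$ are orthogonal to $\zeta\cdot Z^\circ$,
$$\mu_{S^{-1}\zeta}(Z)\approx2\operatorname{Re}\langle\zeta\cdot\widetilde Z_{\rm d},\widetilde Z_{\rm o}\rangle\approx2\operatorname{Re}\langle\zeta\cdot Z^\circ,\xi^1\cdot Z^\circ\rangle+\ell(\xi^0).$$

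The space $\mathfrak c$ is spanned by $(I,I)$, for which $\mu$ vanishes identically, and by the projections $\pi_l$ onto the first $l$ blocks, $l<d$. We have
$$\varepsilon_l^{-2}\mu_{\pi_l}(Z)=\sum_{r\le l<s}\frac{\varepsilon_{rs}^2}{\varepsilon_l^2}\big(|\widetilde Z^{rs}|^2-|\widetilde Z^{sr}|^2\big)\approx4|X^{l,l+1}|^2(t_l-t_{l+1})+\ell(\xi^0).$$
Indeed, the coefficients are at most $1$, and $\widetilde Z^{rs}=O(|\xi|+\delta)$ for $|r-s|\ge2$. The cross terms of $X$ with $\xi^1\cdot Z^\circ$ vanish by orthogonality.

So the equations take the form $\Lambda\xi+\mathcal E(\xi)=0$, where $\Lambda$ is a fixed linear map, $\mathcal E$ is continuous, and $|\mathcal E(\xi)|\le C(|\xi|^2+\delta)$.

The map $\Lambda$ is block triangular, and its three diagonal blocks are invertible. For the first this follows from the stability of the $Z_{(r)}$, for the second from the injectivity of the $\partial_{rs}$, and for the third from $X^{l,l+1}\ne0$. Hence, for small $\delta$, the map $-\Lambda^{-1}\mathcal E$ sends a fixed small ball into itself. Brouwer's theorem gives a solution $\xi$. ∎

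## 5. The joint density

In this section, constants depend only on $p,q,m$ unless we say otherwise. Extend $M_{rs}$ by $M_{sr}=M_{rs}$ and $M_{rr}=0$. Then $M_{rs}\le M_{rt}+M_{ts}$.

### 5.1. The measure of a set of balanced tuples

Put
$$E_H(R)=\{Z\in\mathcal Z:|e^H\cdot Z|\le R\},\qquad \Theta(H)=\exp\Big(-\kappa m\sum_{i,j}(x_i-y_j)_+-\kappa\gamma M\Big).$$

**Proposition 5.1.** *Assume* (U). *There is a constant $C$ such that, for all $H\in\mathcal C$ and $R\ge1$,*
$$\nu(E_H(R))\le CR^{\kappa mpq}\,\Theta(H)\qquad\text{and}\qquad\nu(E_H(C))\ge C^{-1}\Theta(H).$$

*Proof.* For a position $(i,j)$ in block $(r,s)$, let
$$\beta_{ij}=\max\{(x_i-y_j)_+,M_{rs}\}.$$
If $r\le s$, the maximum is the first term, because $x$ and $y$ are decreasing. If $r>s$, then $(i,j)\in\mathcal S_{p,q}$, so $x_i\le y_j$ and the maximum is the second term.

Let $\mathcal R(R)\subseteq V$ be the box of tuples whose $(i,j)$ entries have modulus at most $Re^{-\beta_{ij}}$. Then
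$$\operatorname{vol}\mathcal R(R)\asymp R^{\kappa mpq}\exp\Big(-\kappa m\sum_{i,j}(x_i-y_j)_+-\kappa mp'q'M\Big).$$

For a fixed $A\ge2$, let $\Omega(A)\subseteq B$ consist of the pairs whose diagonal entries lie in $[A^{-1},A]$ and whose entries in block $(r,s)$ have modulus at most $Ae^{-M_{rs}}$. This set lies in a compact set independent of $H$, on which $\chi\,dg$ is comparable to Lebesgue measure. So
$$\int_{\Omega(A)}\chi\,dg\asymp e^{-\kappa(p'^2+\omega q'^2)M},\qquad\text{and hence}\qquad \frac{\operatorname{vol}\mathcal R(R)}{\int_{\Omega(A)}\chi\,dg}\asymp R^{\kappa mpq}\,\Theta(H).\tag{5}$$
By the triangle inequality for the $M_{rs}$, the inverses of elements of $\Omega(A)$ lie in some $\Omega(A')$.

*Upper bound.* Let $Z\in E_H(R)$. Its $(i,j)$ entries are $O(Re^{-(x_i-y_j)_+})$, so $|Z^+_{lp',lq'}|=O(Re^{-u_l})$. By (1), $Z^-_{lp',lq'}$ has the same norm. Hence $E_H(R)\subseteq\mathcal R(CR)$.

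Now let $g\in\Omega(2)$. The $(i,j)$ entry of $g_1Z_kg_2^{-1}$ is a sum of terms
$$(g_1)_{ii'}\,(Z_k)_{i'j'}\,(g_2^{-1})_{j'j}\qquad\text{with }i'\le i\text{ and }j'\ge j.$$
Each term is $O(Re^{-(x_i-y_j)_+})$, since $x_{i'}-y_{j'}\ge x_i-y_j$. Each term is also $O(Re^{-M_{rs}})$, by the triangle inequality. So $\Omega(2)\cdot E_H(R)\subseteq\mathcal R(C'R)$, and (2) and (5) give the upper bound.

*Lower bound.* Take $Z^\circ,X,\delta$ from Proposition 4.2, and set $\varepsilon_l=\delta e^{-u_l}$. Consider the translated box
$$W=S(Z^\circ+X)+\mathcal R(\delta'),\qquad\delta'=\delta^2/\sqrt{mpq}.$$

We claim that $|e^H\cdot Z|$ is bounded on $W$. The tuple $Z^\circ$ and the blocks $X^{l+1,l}$ are supported on $\mathcal S_{p,q}$, where $x_i\le y_j$. The block $X^{l,l+1}$ is supported at position $(lp',lq'+1)$, where $e^{x_i-y_j}\varepsilon_l\le1$. On $\mathcal R(\delta')$ the claim follows from the definition of the box.

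Let $Z\in W$, and let $g$ be given by Proposition 4.2. Write $g^{-1}$ as the product of an element $b\in B$, a unitary element of $G$, and a positive scalar pair, which acts trivially. Then $Z=b\cdot Z'$ with $Z'$ balanced.

The matrices $P=b_ib_i^\dagger$, for $i=1,2$, are bounded and have bounded inverses, and their $(r,s)$ blocks are $O(e^{-M_{rs}})$. The Cholesky factor $\lambda$ of such a matrix has diagonal entries bounded above and below, and satisfies
$$\lambda_{jj'}=\lambda_{j'j'}^{-1}\Big(P_{jj'}-\sum_{h<j'}\lambda_{jh}\overline{\lambda_{j'h}}\Big)\qquad(j>j').$$
By induction on $j'$, its blocks are also $O(e^{-M_{rs}})$. So $b\in\Omega(A)$ for a constant $A$.

Since $b$ is lower triangular and $x,y$ are decreasing, both $e^Hb^{\pm1}e^{-H}$ are bounded. Therefore $e^H\cdot Z'=(e^Hb^{-1}e^{-H})\cdot(e^H\cdot Z)$ is bounded. We conclude that $W\subseteq\Omega(A)\cdot E_H(C)$, and (2) and (5) give the lower bound. ∎

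### 5.2. Proofs of the main theorems

*Proof of Theorem 1.1.* Observe that $\Delta(H)^\kappa\chi(e^H)\Theta(H)=F(H)$. Suppose first that $H\in\mathcal C$. Split $\mathcal Z$ according to the integer part of $|e^H\cdot Z|$. Proposition 5.1 gives
$$\int e^{-\kappa|e^H\cdot Z|^2/4}\,d\nu\le C\,\Theta(H),\qquad\int e^{-\kappa|e^H\cdot Z|^2/2}\,d\nu\ge C^{-1}\Theta(H).\tag{6}$$
By (3), $f\asymp F$ on $\mathcal C$.

Now suppose $L=L(H)>0$. Let $H_0$ be obtained by subtracting $L$ from every $x_i$. Then $L(H_0)=0$ and $e^H\cdot Z=e^L\,e^{H_0}\cdot Z$.

Let $(a,b+1)\in\mathcal S_{p,q}$ attain the maximum that defines $L$, so that $aq>bp$. The element $e^{H_0}$ multiplies each entry of $Z^+_{a,b}$ by at least $1$. By (1), $|e^{H_0}\cdot Z|\ge1$ for all $Z\in\mathcal Z$. Hence
$$e^{-\kappa|e^H\cdot Z|^2/2}\le e^{-\kappa e^{2L}/4}\,e^{-\kappa|e^{H_0}\cdot Z|^2/4}.$$
By (6), the integral in (3) is at most $Ce^{-\kappa e^{2L}/4}\,\Theta(H_0)$. Restricting it to $E_{H_0}(C)$ shows that it is at least $C^{-1}e^{-\kappa C^2e^{2L}/2}\,\Theta(H_0)$. Finally, $\Theta(H_0)/\Theta(H)=e^{O(L)}$, and this factor is absorbed by changing the constants. ∎

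*Proof of Theorem 1.2.* The cone $\mathcal C$ is convex with nonempty interior, and $I$ and $\varphi$ are Lipschitz. Fix an interior point $H_1$ of $\mathcal C$. On $H_1+\mathcal C$ the arguments of $\sinh$ are bounded away from zero, so $f\asymp e^{-\kappa I}$ there.

If $I(H)\le0$ for some nonzero $H\in\mathcal C$, then $f$ is bounded below on a tube around a ray in the direction $H$. This tube has infinite volume, which is impossible. So $I>0$ on $\mathcal C\setminus\{0\}$.

For $H\in\mathcal W$, let $H_0\in\mathcal C$ be obtained by subtracting $L(H)_+$ from every $x_i$. Put
$$J(H)=\kappa I(H_0)+A\,L(H)_+ .$$
For large $A$, the function $J$ is positive away from $0$ and satisfies $J\ge\alpha\varphi$, with equality only on $\mathcal C$. By Theorem 1.1, $f\le C_Ae^{-J}$.

Subdivide $\mathcal W$ into simplicial cones on which $J$ and $\varphi$ are linear, in such a way that $\mathcal C$ is a union of cones. On one such cone, choose generators $v_i$ with $J(v_i)=1$. The integral of $e^{-J}$ over the part where $\varphi>T$ is a constant times
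$$\mathbb P\Big(\sum_i\varphi(v_i)\,\mathsf e_i>T\Big),$$
where the $\mathsf e_i$ are independent standard exponential variables.

We have $\varphi(v_i)\le1/\alpha$. If equality holds for exactly $k'\ge1$ generators, this probability is $\asymp T^{k'-1}e^{-\alpha T}$. If it holds for none, the probability decays at a faster exponential rate. The largest value of $k'$ is $k$, and it occurs for a cone contained in $\mathcal C$.

Summing over the cones gives the upper bound. Integrating $f$ over the translate by $H_1$ of a cone in $\mathcal C$ with $k'=k$ gives the lower bound. ∎

### 5.3. The rate in terms of the Euler form

The *level* of a real number $t$ is the pair $(a,b)$ with $a=\#\{i:x_i>t\}$ and $b=\#\{j:y_j>t\}$. Then $H\in\mathcal C$ if and only if $aq\le bp$ at every level.

For $(a,b)\ne(0,0),(p,q)$, let $\ell(a,b)$ be the length of the set of $t$ at that level. These lengths determine $H$. Any nonnegative lengths supported on a chain of levels with $aq\le bp$ come from a point of $\mathcal C$. Counting pairs of indices separated by $t$ gives
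$$I(H)=\sum_{(a,b)}c(a,b)\,\ell(a,b)+\gamma M,\qquad c(a,b)=(mb-a)(p-a)-\omega\,b(q-b).\tag{7}$$

In terms of the Euler form of the quiver, $c=-\langle\beta,\beta'\rangle$. Here $\beta$ is the dimension vector of a subrepresentation of size $(a,b)$, and $\beta'$ is that of the quotient. The same expression occurs as the codimension of a two-step Harder–Narasimhan stratum [Rei].

Call a level *strict* if $aq<bp$. The other levels that can occur on $\mathcal C$ are the *diagonal* levels $(lp',lq')$ with $1\le l<d$. On $\mathcal C$ they satisfy
$$\ell(lp',lq')=u_l,\qquad c(lp',lq')=\gamma\,l(d-l).$$
So $I$ is linear in the lengths of the strict levels, and only the diagonal levels interact.

## 6. Matrix normal models

*Proof of Corollary 1.3.* We apply Theorem 1.2 to
$$\varphi=\log\det\widehat\Psi=2\sum_{(a,b)}(bp-aq)\,\ell(a,b).$$
Diagonal levels increase $I$ and do not affect $\varphi$. So we must minimize $c(a,b)/(bp-aq)$ over the strict levels.

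Put $\epsilon=\rho b-a>0$, $v=q-b$, $\sigma=m-\rho$ and $n=\rho\sigma-1$. Then $c=(\sigma b+\epsilon)(\rho v+\epsilon)-bv$, and therefore
$$\frac{c(a,b)}{bp-aq}=\frac{mq-p+D}q,\qquad D=\epsilon+v\Big(\frac{nb}\epsilon+\rho-\sigma\Big).$$
We claim that $D\ge1$, with equality only at $(p-1,q)$ and, when $p=q$, at $(0,1)$. If $v=0$, then $D=p-a$ and the claim is clear. Let $v\ge1$.

Suppose $\rho\ge\sigma$. Note that $(\rho-\sigma)^2+4n=m^2-4\ge5$.

* If $n\ge0$, then $D\ge2\sqrt n+\rho-\sigma\ge\sqrt5$.
* If $n<0$, then (U) gives $n=-1/q^2$. Since $\epsilon\ge1/q$, we have $nb/\epsilon>-1$, so $D>\sqrt5-1>1$.

Suppose $\rho<\sigma$. Then $\sigma>1$ and $n>0$.

* If $a\ge b$, then $\rho>1$ and $\epsilon\le(\rho-1)b$. So $nb/\epsilon\ge n/(\rho-1)\ge\sigma$, and $D>\rho>1$.
* If $a<b$, then $1\le\epsilon\le\rho b$, so $D\ge1+v(\rho-1/\rho)\ge1$. Equality holds exactly when $\rho=1$ and $(a,b)=(0,1)$.

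This proves the claim. Thus $\alpha=\kappa(mq-p+1)/(2q)$. We have $k=1$ if $p>q$. If $p=q$, the two minimizing levels form a chain, so $k=2$. ∎

**Remark 6.1.** For $p=q$, Gurvits' capacity [Gur] of the tuple $Y$ is a constant times $(\det\widehat\Sigma)^{1/p}$. So for $p\ge2$ and $m\ge3$, the capacity of a Gaussian tuple is less than $\varepsilon$ with probability $\asymp\varepsilon^{\kappa((m-1)p+1)/2}\log(1/\varepsilon)$ as $\varepsilon\to0$.

## 7. Model of proportional covariance matrices

We first compute the contribution of the diagonal levels.

**Lemma 7.1.** *Let $d\ge2$. The minimum of $\sum_l l(d-l)u_l+\sum_{r<s}\max_{r\le l<s}u_l$, over all $u_l\ge0$ with $\sum u_l=1$, equals $\eta(d)$.*

*Proof.* The expression is the integral over $t>0$ of its values at the indicator functions of the sets $\{l:u_l>t\}$. So it suffices to consider $u$ constant on a set of $h$ indices and zero elsewhere.

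The sum of $l(d-l)$ over such a set is at least $\sum_{i\le h}\lceil i/2\rceil(d-\lceil i/2\rceil)$. The set cuts $\{1,\dots,d\}$ into $h+1$ intervals, so it separates at least $\sum_{i\le h}(d-i)$ pairs $r<s$. Both bounds are attained by the $h$ outermost indices. The minimum is therefore the smallest of the averages $(w_1+\dots+w_h)/h$ with $h<d$, where
$$w_i=\lceil i/2\rceil\,(d-\lceil i/2\rceil)+d-i .$$

We have $w_1=2d-2$ and $w_2=2d-3$. For $i\ge3$ we have $w_i\ge2d-2$, unless $i=d-1\in\{3,4\}$. In these two exceptional cases the sequence $(w_i)$ is $(6,5,5)$ for $d=4$ and $(8,7,8,7)$ for $d=5$. The stated values follow. ∎

Let $\mathcal A$ be a set of levels with $aq\le bp$ that contains all diagonal levels. Suppose that, on $\mathcal C$, the function $\varphi_+$ is twice the total length of the levels in $\mathcal A$. By (7) and Lemma 7.1, the exponent in Theorem 1.2 is
$$\alpha=\frac\kappa2\min\big(\{\gamma\eta(d)\}\cup\{c(a,b):(a,b)\in\mathcal A\text{ strict}\}\big).\tag{8}$$

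*Proof of Corollary 1.4.* For $\log\|\widehat\Psi\|=2(y_1-x_p)$, the set $\mathcal A$ consists of all levels with $aq\le bp$. For $\log\|\widehat\Sigma\|=2(x_1-y_q)$, it consists of those with $a\ge1$ and $b<q$.

For fixed $b$, the function $c(a,b)=(mb-a)(p-a)$ decreases in $a$ on the strict levels. Its minimum is $c_b$, attained at $a=\lceil\rho b\rceil-1$. This value of $a$ is positive exactly when $b>q/p$. Now apply (8) and Theorem 1.2. ∎

*Proof of Corollary 1.5.* Tyler's estimator is affine equivariant and depends only on the directions of the vectors. So we may assume that they are standard Gaussian, and work in $\mathcal N(p,q)$ with $m=1$. The logarithm of the condition number is $2(x_1-x_p)$, and $\mathcal A$ consists of the levels with $0<a<p$.

Put $\tau=\lfloor(p-1)(q-p)/p\rfloor+1$. A strict level in $\mathcal A$ has $b>aq/p$, so
$$c(a,b)=(b-a)(p-a)>\frac{a(p-a)(q-p)}p\ge\frac{(p-1)(q-p)}p .$$
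Hence $c(a,b)\ge\tau$. Equality holds for $a=p-1$ and $b=\lfloor(p-1)q/p\rfloor+1$.

Finally, $\eta(d)\ge d$, so $\gamma\eta(d)\ge p'(q-p)\ge\tau$. By (8), $\alpha=\kappa\tau/2$. ∎
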